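# WORST CASE COMPLEXITY OF A GRADIENT PATH ALGORITHM FOR SECOND ORDER POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the worst case number of iterations of Auslender's gradient path algorithm with Amaya's stepsize rule. We consider functions on $R^n$, $n\ge5$, with a compact initial level set, for which the norm of the hessian, its Lipschitz constant and the initial optimality gap are at most 1. For small $\varepsilon$ and $\gamma$, reaching a point with gradient norm at most $\varepsilon$ and hessian eigenvalues at least $-\gamma$ takes

$$\Theta\big(n^{3/4}\varepsilon^{-3}+\min\{n^3\gamma^{-3},\ n^{9/4}\gamma^{-6}\}\big)$$

iterations in the worst case. The upper bound holds for arbitrary trial stepsizes. The lower bound holds for every choice of trial stepsizes that depends only on the iteration index and the previous stepsizes.

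AMS Classifications: 65K05, 90C30, 90C60.

Key Words: curvilinear algorithms, gradient path, negative curvature, second order conditions, worst case complexity.

## 1.- Introduction

Gradient path algorithms ([4], [15]) search along the steepest descent curve of the quadratic Taylor model. Auslender [2] modified this curve by a push along every eigenvector of the hessian with a negative eigenvalue. Amaya [1] combined the modified curve with a stepsize rule that can both shorten and lengthen an arbitrary trial step, and studied convergence to second order points. That analysis gives no rate.

Rates are known for many later methods. Call $x$ an $(\varepsilon,\gamma)$-*point* if $\|\nabla f(x)\|\le\varepsilon$ and no eigenvalue of $\nabla^2f(x)$ is below $-\gamma$. When the hessian is Lipschitz, cubic regularization finds such a point in $O(\varepsilon^{-3/2}+\gamma^{-3})$ iterations ([11], [7]). The line search method of Royer and Wright [13] attains the same order for $\gamma=\sqrt\varepsilon$, and the exponent $3/2$ is optimal in high dimension [5]. Cartis, Gould and Toint ([6], [7], [8]) constructed slow examples for several methods; in particular, steepest descent and Newton's method may need almost $\varepsilon^{-2}$ iterations. A recent example for a line search with nonpositive curvature is in [12]. None of these bounds grows with the dimension. We know of no iteration bound for the algorithm of [1] and [2].

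Here we find the exact order of its worst case in $n$, $\varepsilon$ and $\gamma$ together, under the assumptions of the abstract. For $\gamma=\sqrt\varepsilon$ there are three regimes:

| Dimension | Order of the worst case |
|---|---|
| $5\le n\le\varepsilon^{-2/3}$ | $n^{3/4}\varepsilon^{-3}$ |
| $\varepsilon^{-2/3}\le n\le\varepsilon^{-2}$ | $n^{3}\varepsilon^{-3/2}$ |
| $n\ge\varepsilon^{-2}$ | $n^{9/4}\varepsilon^{-3}$ |

Thus the convergence statement of [1, Section 4] cannot be strengthened to any rate independent of the dimension, although the algorithm uses exact spectral decompositions. Dividing the push by $\sqrt n$ does not remove the dependence on $n$.

The usual estimate of the decrease in one iteration gives the term $n^3\gamma^{-3}$, which is not sharp in high dimension. The term $n^{9/4}\gamma^{-6}$ comes from following the gradient through a block of iterations (Section 3). Both terms are attained by an example in which the negative eigenvector turns so as to remain almost orthogonal to the gradient (Sections 4 and 5).

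The plan of prescribing the iterates and then interpolating is taken from [6]. Growth along negative eigenvectors over a block of iterations is also the basis of the analysis of perturbed gradient descent in [10].

## 2.- The algorithm.

Norms are Euclidean norms and the associated operator norms. A pair $(f,x_0)$ is *admissible* if $f:R^n\to R$ is of class $C^2$, the set $\{f\le f(x_0)\}$ is compact, and for all $x,x'$

$$\|\nabla^2f(x)\|\le1,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le\|x-x'\|,\qquad f(x_0)-\inf f\le1. \tag{2.1}$$

Let $M$ be the set of stationary points with positive semidefinite hessian.

Fix $x$, with gradient $g$ and hessian $H$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $H$ with eigenvalues $\lambda_i$, and put $b_i=\langle u_i,g\rangle$. Set $\sigma_i=0$ if $\lambda_i\ge0$. If $\lambda_i<0$, set $\sigma_i=1$ when $b_i>0$ and $\sigma_i=-1$ otherwise. The trajectory is

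$$d(t,x)=x-\sum_i\psi_t(\lambda_i)\,p_i\,u_i,\qquad p_i=b_i+a\sigma_i,\qquad \psi_t(\lambda)=\int_0^te^{-\lambda s}\,ds. \tag{2.2}$$

For $a=1$ this is trajectory (4.1) of [1]. We allow any constant weight $a$ such that

$$A:=a\sqrt n\ge1.$$

Fix $\delta,\beta\in\,]0,1[$, and define

$$\varphi(t)=f(d(t,x)),\qquad T(t)=-\delta\Big(t\varphi'(0)+\frac{t^2}{2}\min\{0,\varphi''(0)\}\Big).$$

A value $t>0$ is *accepted* if $\varphi(t)\le\varphi(0)-T(t)$, and *rejected* otherwise.

At $x_k\notin M$, the rule of [1] starts from a trial stepsize $\alpha_k>0$. If $\alpha_k$ is rejected, $t_k$ is the first accepted term of $\alpha_k\beta,\alpha_k\beta^2,\dots$ Otherwise $t_k$ is the term of $\alpha_k,\alpha_k/\beta,\dots$ that precedes the first rejected one. Then $x_{k+1}=d(t_k,x_k)$. If $x_k\in M$, then $x_{k+1}=x_k$. The stepsize exists [1, Lemma 3.1], and in both cases

$$t_k\text{ is accepted and }t_k/\beta\text{ is rejected.} \tag{2.3}$$

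We shall use the quantities

$$P=\sum_ib_ip_i=\|g\|^2+a\sum_{\lambda_i<0}|b_i|,\qquad Q=\sum_{\lambda_i<0}|\lambda_i|\,p_i(p_i+b_i).$$

For $\lambda_i<0$ we have $b_ip_i\ge0$ and $|p_i|\ge a$, so

$$Q\ge\sum_{\lambda_i<0}|\lambda_i|p_i^2\ge a^2\sum_{\lambda_i<0}|\lambda_i|. \tag{2.4}$$

Differentiation gives

$$\varphi'(0)=-P,\qquad \varphi''(0)=2\sum_{\lambda_i\ge0}\lambda_ib_i^2-Q. \tag{2.5}$$

**Lemma 2.1.** For $t\ge0$, the step $s=d(t,x)-x$ satisfies

$$\langle g,s\rangle+\tfrac12\langle Hs,s\rangle\le t\varphi'(0)+\tfrac12t^2\varphi''(0).$$

**Proof:** Since $\psi_t(\lambda)-\frac\lambda2\psi_t(\lambda)^2=\psi_t(2\lambda)$, the left side equals

$$-\sum_{\lambda_i\ge0}b_i^2\psi_t(2\lambda_i)-\sum_{\lambda_i<0}\Big(b_ip_i\psi_t(\lambda_i)+\tfrac12|\lambda_i|p_i^2\psi_t(\lambda_i)^2\Big).$$

We have $\psi_t(\lambda)\ge t-\lambda t^2/2$ for all $\lambda$, and $\psi_t(\lambda)^2\ge t^2$ for $\lambda<0$. The result follows from (2.5). ■

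From now on $c$ and $C$ denote positive constants that depend only on $\delta$ and $\beta$ and may change from line to line. We write $g_k,H_k,P_k,Q_k$ for the values at $x_k$, and $D_k=f(x_k)-f(x_{k+1})\ge0$.

## 3.- An upper bound for the number of iterations.

In this section $(f,x_0)$ is admissible and the trial stepsizes are arbitrary. We begin with a single iteration.

**Lemma 3.1.** Let $x_k\notin M$ and $\hat t_k=\min\{t_k,1/2\}$. If $\|g_k\|\ge\varepsilon$, where $0<\varepsilon\le1$, then

$$D_k\ge c\,\varepsilon^3A^{-3/2}. \tag{3.1}$$

If $\|g_k\|\le1$, then

$$\hat t_k\ge c\max\{P_k^{1/2}A^{-3/2},\ Q_kA^{-3}\}, \tag{3.2}$$

$$D_k\ge\tfrac\delta2\big(\hat t_kP_k+\hat t_k^2Q_k\big)\ge c\big((P_k/A)^{3/2}+Q_k^3A^{-6}\big). \tag{3.3}$$

**Proof:** We omit the index on $g,P,Q$ and put $B=\|g\|+A\ge1$. Then $\|p\|\le B$, $P\le B^2$ and $Q\le2B^2$. As $\|H\|\le1$, we have $-Q\le\varphi''(0)\le2P-Q$. For $t\le1/2$ we obtain

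$$\|d(t,x_k)-x_k\|\le2Bt,\qquad \tfrac\delta2(tP+t^2Q)\le T(t)\le\delta\big(tP+\tfrac12t^2Q\big). \tag{3.4}$$

Let $t=t_k/\beta$, which is rejected. If $t\le(1-\delta)/2$, Taylor's theorem and Lemma 2.1 give

$$0<\varphi(t)-\varphi(0)+T(t)\le-\tfrac{1-\delta}{2}(tP+t^2Q)+\tfrac43B^3t^3.$$

Hence $t\ge c\max\{P^{1/2}B^{-3/2},QB^{-3}\}$. This maximum is at most 2, so the same bound holds when $t>(1-\delta)/2$. With a smaller $c$, it also holds for $\hat t_k$.

Since $t_k$ is accepted and $T$ is nondecreasing,

$$D_k\ge T(\hat t_k)\ge\tfrac\delta2(\hat t_kP+\hat t_k^2Q)\ge c\big((P/B)^{3/2}+Q^3B^{-6}\big).$$

If $\|g\|\ge\varepsilon$, then $P/B\ge\|g\|^2/(\|g\|+A)\ge\varepsilon^2/(2A)$, which proves (3.1). If $\|g\|\le1$, then $B\le2A$, which proves (3.2) and (3.3). ■

We need the following form of the Davis–Kahan theorem ([9], [3, Section VII.3]). Let $H,H'$ be symmetric matrices and $\rho>0$. Let $\Pi$ be a spectral projector of $H$ whose eigenvalues are at most $\mu$, and $\Pi'$ a spectral projector of $H'$ whose eigenvalues are at least $\mu+\rho$. Then

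$$\|\Pi\,\Pi'\|\le\|H-H'\|/\rho. \tag{3.5}$$

If $\lambda_{\min}(H_k)\le-\gamma$ and $\|g_k\|\le1$, then (2.4) and (3.3) give $D_k\ge c\gamma^3n^{-3}$. The next lemma shows that in high dimension the decrease cannot stay this small for long.

**Lemma 3.2.** Let $0<\gamma\le1$ and $\gamma^2\le a$. Suppose that $\nu:=\gamma\sqrt{n/A}\ge1$, and put $J=2\lceil\nu\rceil$. If $\lambda_{\min}(H_k)\le-\gamma$, then

$$f(x_k)-f(x_{k+J})\ge c\,\nu^4\gamma^3n^{-3}.$$

**Proof:** Renumber so that $k=0$. Put

$$S=\sum_{j<J}D_j,\qquad E=\gamma^3n^{-3},\qquad \Gamma=\gamma^2n^{-1/2},\qquad r_j=\|x_{j+1}-x_j\|.$$

We have $\nu^3E=\Gamma^3A^{-3/2}$ and $\nu^4=n\gamma^4/a^2\le n$. Also

$$J\le4\nu\le4\min\{n^{1/4},\gamma\sqrt n\}.$$

Suppose that $S\le\eta\nu^4E$ with $0<\eta<1$. We shall reach a contradiction when $\eta$ is small in terms of $\delta$ and $\beta$. The constants $c,C$ below do not depend on $\eta$. Since $\nu^4E=\gamma^7/(A^2n)$, the supposition implies

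$$S\le\eta A^{-3/2},\qquad S\le\eta\gamma^3n^{-2},\qquad JS\le4\eta\Gamma^2. \tag{3.6}$$

A) *The steps are short and the negative curvature persists.* We show by induction that, for $0\le j<J$,

$$\lambda_{\min}(H_j)\le-\gamma/2,\quad \|g_j\|\le1,\quad t_j<1/2,\quad r_j\le4At_j,\quad \sum_{i\le j}r_i^2\le C\eta\gamma^2/n. \tag{3.7}$$

Assume that the first inequality holds up to index $j$. By (3.1) with $\varepsilon=1$ and (3.6), $\|g_j\|\le1$. As $Q_j\ge a^2\gamma/2$, (3.3) gives

$$A^2\hat t_j^2\le\frac{4nD_j}{\delta\gamma}\le C\eta\gamma^2/n.$$

Thus $t_j=\hat t_j<1/2$. By (3.4), $r_j\le4At_j$, so $r_j^2\le64nD_j/(\delta\gamma)$. Summing these bounds and using (3.6) proves the last inequality of (3.7). By Cauchy–Schwarz,

$$\|H_{j+1}-H_0\|\le\sum_{i\le j}r_i\le C\gamma\sqrt{\eta J/n}\le\gamma/2.$$

This gives the first inequality at index $j+1$.

B) *The gradient is small.* Let $g_j^-$ be the projection of $g_j$ on the span of the eigenvectors of $H_j$ with negative eigenvalues. By (3.3) and (3.6),

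$$\|g_j^-\|\le P_j/a\le C\sqrt n\,D_j^{2/3}\le C\eta^{2/3}\gamma^2n^{-5/6}.$$

Since $J\le4n^{1/4}$,

$$J\|g_j^-\|\le C\eta^{2/3}\Gamma\qquad(0\le j<J). \tag{3.8}$$

Some index $j_0<J/2$ has $D_{j_0}\le\eta\nu^3E=\eta\Gamma^3A^{-3/2}$. By (3.3), $\|g_{j_0}\|\le P_{j_0}^{1/2}\le C\eta^{1/3}\Gamma$.

Put $\tilde g_j=g_j+H_j(x_{j+1}-x_j)$, so that $\|g_{j+1}-\tilde g_j\|\le r_j^2/2$. In the eigenbasis of $H_j$, the coordinates of $\tilde g_j$ are

$$e^{-\lambda_it_j}b_i\quad(\lambda_i\ge0),\qquad b_i+|\lambda_i|\psi_{t_j}(\lambda_i)p_i\quad(\lambda_i<0). \tag{3.9}$$

Hence, by (2.4) and (3.3),

$$\|\tilde g_j\|\le\|g_j\|+2t_jQ_j^{1/2}\le\|g_j\|+CD_j^{1/2}.$$

We sum from $j_0$ and use (3.6) and (3.7):

$$\|g_j\|\le\|g_{j_0}\|+C\sqrt{JS}+C\eta\gamma^2/n\le C\eta^{1/3}\Gamma\qquad(j_0\le j<J). \tag{3.10}$$

C) *A part of the gradient must grow.* Let

$$\mu_j=\frac\gamma2-\frac{j\gamma}{4J}\in[\gamma/4,\gamma/2].$$

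Let $\Pi_j$ be the spectral projector of $H_j$ for the eigenvalues at most $-\mu_j$, and put $\pi_j=\|\Pi_jg_j\|$. By (3.7), $\Pi_j\ne0$.

By (3.9), passing from $g_j$ to $\tilde g_j$ raises the absolute value of each coordinate in the range of $\Pi_j$ by at least $a\gamma t_j/4$. Squaring, and using that the $\ell_1$ norm dominates the Euclidean norm, we get

$$\|\Pi_j\tilde g_j\|\ge\pi_j+a\gamma t_j/4.$$

Write $I-\Pi_{j+1}=\Pi'+\Pi''$, where $\Pi'$ and $\Pi''$ are the spectral projectors of $H_{j+1}$ for $]-\mu_{j+1},0[$ and $[0,\infty[$. By (3.5),

$$\|\Pi_j\Pi'\|\le4Jr_j/\gamma,\qquad \|\Pi_j\Pi''\|\le4r_j/\gamma.$$

For $j_0\le j\le J-2$ it follows that

$$\pi_{j+1}\ge\|\Pi_j\Pi_{j+1}g_{j+1}\|\ge\|\Pi_j\tilde g_j\|-r_j\Big(\frac{r_j}{2}+\frac{4J\|g_{j+1}^-\|+4\|g_{j+1}\|}{\gamma}\Big).$$

By (3.7), (3.8) and (3.10), the expression in parentheses is at most $C\eta^{1/3}\gamma/\sqrt n$. Moreover $r_j\le4a\sqrt n\,t_j$. So, for small $\eta$,

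$$\pi_{j+1}\ge\pi_j+a\gamma t_j/8\qquad(j_0\le j\le J-2). \tag{3.11}$$

D) *The growth forces a large decrease.* Write $\pi_j=\gamma^2n^{-3/2}w_j^2$ with $w_j\ge0$. We have $P_j\ge a\pi_j$ and $Q_j\ge a^2\gamma/2$. Thus (3.2) and (3.11) give

$$w_{j+1}^2\ge w_j^2+c\max\{w_j,1\}.$$

We may take $c\le1$, and then $w_{j+1}\ge w_j+c/3$. By (3.3), $D_j\ge c(\pi_j/\sqrt n)^{3/2}=cw_j^3E$. As $j_0+J/2\le J-1$,

$$S\ge cE\sum_{i=0}^{J/2}i^3\ge c\,\nu^4E.$$

The last constant does not depend on $\eta$, so we have a contradiction for small $\eta$. ■

**Theorem 3.1.** Let $(f,x_0)$ be admissible, let $0<\varepsilon,\gamma\le1$, and let $a\ge\max\{n^{-1/2},\gamma^2\}$. For arbitrary trial stepsizes, the number of indices $k$ for which $x_k$ is not an $(\varepsilon,\gamma)$-point is at most $C\,\mathcal N$, where

$$\mathcal N=a^{3/2}n^{3/4}\varepsilon^{-3}+\min\{n^3\gamma^{-3},\ a^{3/2}n^{9/4}\gamma^{-6}\}. \tag{3.12}$$

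**Proof:** By (2.1), $\sum D_k\le1$. By (3.1), at most $CA^{3/2}\varepsilon^{-3}$ indices have $\|g_k\|>\varepsilon$. This gives the first term.

The other indices to be counted have $\|g_k\|\le1$ and $\lambda_{\min}(H_k)<-\gamma$. By (2.4) and (3.3) there are at most $Cn^3\gamma^{-3}$ of them. The minimum in (3.12) equals $n^3\gamma^{-3}\min\{1,\nu^{-3}\}$, so this settles the case $\nu<1$.

If $\nu\ge1$, cover these indices by disjoint blocks of $J$ consecutive integers, starting each block at the first such index not yet covered. By Lemma 3.2 there are at most $C\nu^{-4}n^3\gamma^{-3}$ blocks. Each has $J\le4\nu$ elements. ■

## 4.- A construction of slow functions.

We now assume $n\ge5$ and

$$\alpha_k\text{ is a given function of }k\text{ and }t_0,\dots,t_{k-1}. \tag{4.1}$$

This function may depend on $n,a,\varepsilon,\gamma,\delta,\beta$. Any sequence fixed in advance is allowed, and so is the choice $\alpha_k=t_{k-1}$.

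Put $m=n-2$ and $V=a\sqrt m$, so that $V\ge\frac34A\ge\frac34$. Given $0<r\le1$, put $\tau=r/V$. Define $t_0,t_1,\dots$ recursively by taking for $t_k$ the unique number of the form $\alpha_k\beta^s$, with $s$ an integer, such that

$$\beta\tau<t_k\le\tau. \tag{4.2}$$

We shall force the algorithm to take these stepsizes while it follows a prescribed chain of quadratic models in two variables. The other $m$ variables carry negative eigenvalues close to zero. They make the trajectory move at speed $V$ into a region where the function is high.

We use Whitney's extension theorem in the following form [14, Chapter VI, Theorem 4]. Let $K\subset R^3$ be closed. Suppose that a polynomial $q_p$ of degree at most 2 is given for each $p\in K$, and that for $p,p'\in K$ and $l=0,1,2$,

$$\|\nabla^lq_p(p)\|\le L,\qquad \|\nabla^l(q_p-q_{p'})(p)\|\le L\|p-p'\|^{3-l}.$$

Then there is $G\in C^2(R^3)$ whose second order Taylor polynomial at each $p\in K$ is $q_p$. Moreover $|G|$, $\|\nabla G\|$, $\|\nabla^2G\|$ and the Lipschitz constant of $\nabla^2G$ are at most an absolute constant times $L$.

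**Lemma 4.1.** There is $\kappa\in\,]0,1[$, depending only on $\beta$, with the following property. Let $q_0,\dots,q_N$ be concave polynomials of degree at most 2 on $R^2$, and let $y_0,\dots,y_N\in R^2$. Let $Y_k(t)$ be the trajectory (2.2) of $q_k$ from $y_k$, with weight $a$. Suppose that $y_{k+1}=Y_k(t_k)$ for $k<N$, and that:

(a) $\nabla q_k(y_k)\ne0$, and either $\nabla^2q_k=0$, or $\nabla^2q_k$ has rank one and $\nabla q_k(y_k)$ is not in its kernel;

(b) $\|\nabla^lq_k(y_k)\|\le\kappa$ for $l=0,1,2$;

(c) $q_{k+1}(y_{k+1})=q_k(y_{k+1})$, and $\|\nabla^l(q_{k+1}-q_k)(y_{k+1})\|\le\kappa r^{3-l}$ for $l=1,2$;

(d) $\|Y_k(t)-y_k\|\le3Vt$ for $0\le t\le1/V$, and $q_k(y_k)-q_k(Y_k(t))\le\kappa(Vt)^3$ for $\tau\le t\le1/V$.

Then there are a function $f$ on $R^n$ and a nonempty open set of points $x_0$ for which $(f,x_0)$ is admissible and the iterates satisfy

$$\|g_k\|>\tfrac12\|\nabla q_k(y_k)\|,\qquad \lambda_{\min}(H_k)\le\lambda_{\min}(\nabla^2q_k)\qquad(0\le k\le N).$$

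This holds whichever eigenvectors are used in (2.2).

**Proof:** The constants in this proof depend only on $\beta$. Write $x=(y,z)\in R^2\times R^m$, with $z=(z^{(1)},\dots,z^{(m)})$. Put $h=\beta r/2$ and $\theta=(1-\beta)/2$.

A) *The intended iterates.* Let

$$z_k=\big(kh,\ (-1)^kh/2,\ \zeta_k,\ 0,\dots,0\big),\qquad \bar x_k=(y_k,z_k),$$

where the numbers $\zeta_k$ are chosen so that $\|z_{k+1}-z_k\|=Vt_k$. This is possible because $\sqrt2\,h<\beta r<Vt_k$. Let $e_k$ be the unit vector in the direction $z_{k+1}-z_k$, and put

$$X_k(t)=(Y_k(t),\ z_k+Vte_k).$$

Then $X_k(0)=\bar x_k$ and $X_k(t_k)=\bar x_{k+1}$. Along $X_k$,

$$z^{(1)}=(k+t/t_k)h,\qquad |z^{(2)}|=|t/t_k-1/2|\,h. \tag{4.3}$$

B) *Interpolation.* In the space of the variables $(y,z^{(1)})$, consider the cylinders

$$K_k=\{\|y-y_k\|\le4r\}\times[(k-\theta)h,\ (k+\beta)h].$$

To each point of $K_k$ attach the polynomial $q_k(y)$. For $j\ne k$, the distance between $K_j$ and $K_k$ is at least $\theta h|j-k|$.

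By (d), $\|y_{i+1}-y_i\|\le3r$. So if $\|y-y_k\|\le4r$ and $i$ lies between $j$ and $k$, then $\|y-y_i\|\le7r|j-k|$. Summing the $|j-k|$ consecutive differences and using (c), we get

$$\|\nabla^l(q_j-q_k)(y)\|\le C\kappa\,(r|j-k|)^{3-l}\qquad(l=0,1,2).$$

Together with (b) and $r\le1$, this verifies Whitney's conditions on $\bigcup K_k$ with $L=C\kappa$. Let $G$ be the extension.

Let $\chi(s)=s^3/(1+s^3)$ for $s\ge0$ and $\chi(s)=0$ for $s<0$. Choose an absolute constant $c_0>0$ such that $c_0\chi''$ is bounded by $1/4$ and is $1/4$-Lipschitz. Define

$$F(x)=G(y,z^{(1)})+W(x),\qquad W(x)=c_0\,\chi\big(|z^{(2)}|-(\tfrac12+\theta)h\big).$$

For small $\kappa$, the pair $(F,\bar x_0)$ satisfies (2.1) with each right side halved. Near $\bar x_k$ we have $F(x)=q_k(y)$.

C) *The stepsize tests.* Let $T_k(t)$ be the decrease required by the rule for $q_k$ at $y_k$. By (a), it is positive for $t>0$. We claim that, for $k<N$,

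$$F(X_k(t))<F(\bar x_k)-T_k(t)\qquad(t=t_k,\ \beta t_k,\ \beta^2t_k,\dots), \tag{4.4}$$

$$F(X_k(t))>F(\bar x_k)-T_k(t)\qquad(t\ge t_k/\beta). \tag{4.5}$$

At the points in (4.4), $W=0$ by (4.3). At those points we also have $G=q_k(Y_k(t))$. For $t\le\beta t_k$ this is because $(y,z^{(1)})\in K_k$, and for $t=t_k$ it follows from (c). Since $q_k$ is concave, (2.5) and Lemma 2.1 give

$$q_k(Y_k(t))-q_k(y_k)\le-T_k(t)/\delta<-T_k(t).$$

This proves (4.4).

Now let $t\ge t_k/\beta$, so that $t>\tau$. By (4.3),

$$|z^{(2)}|-(\tfrac12+\theta)h=(t/t_k-1-\theta)h\ge\theta ht/t_k\ge\tfrac12\beta\theta Vt.$$

Hence $W(X_k(t))\ge c\min\{1,(Vt)^3\}$.

If $t\le1/V$, Taylor's theorem and (d) show that $G$ at this point is at least $F(\bar x_k)-C\kappa(Vt)^3$. If $t>1/V$, it is at least $F(\bar x_k)-C\kappa$, by the bound on $|G|$. For small $\kappa$ we obtain $F(X_k(t))\ge F(\bar x_k)$ in both cases. This proves (4.5) and fixes $\kappa$.

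D) *The small negative eigenvalues.* For each $k\le N$ choose an orthonormal basis $v_{k1},\dots,v_{km}$ of $R^m$ whose sum is $\sqrt m\,e_k$; here $e_N$ is any unit vector. The points $\bar x_k$ are distinct. So there is a $C^\infty$ function $Z$ on $R^n$ that equals $\|x\|^2$ outside a compact set and, near each $\bar x_k$, equals

$$-\sum_{i=1}^m\Big(s_i+\frac i2s_i^2\Big),\qquad s_i=\langle v_{ki},z-z_k\rangle.$$

Put $f=F+\eta Z$. For small $\eta>0$ and $x_0$ near $\bar x_0$, the pair $(f,x_0)$ is admissible.

Near $\bar x_k$, the hessian of $f$ is block diagonal. One block is $\nabla^2q_k$. The other has eigenvectors $v_{ki}$ and eigenvalues $-i\eta$, and the corresponding gradient components are $-\eta(1+is_i)<0$. For small $\eta$, all negative eigenvalues are simple. By (a), none of their eigenvectors is orthogonal to the gradient. Thus (2.2) does not depend on the choice of eigenvectors.

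The $y$-component of $d(t,x)$ is the trajectory of $q_k$ from $y$, which by (a) is continuous in $y$ near $y_k$. The $z$-component is

$$z+\sum_{i=1}^m\psi_t(-i\eta)\big(a+\eta(1+is_i)\big)v_{ki}.$$

The second block contributes $O(\eta)$ to $P$ and $Q$. Therefore, for each fixed $t$,

$$d(t,x)\to X_k(t)\quad\text{and}\quad T(t)\to T_k(t)\qquad\text{as }\eta\downarrow0,\ x\to\bar x_k.$$

By (4.2), (4.4) and (4.5), the rule applied to the limiting data returns $t_k$ after finitely many tests, each decided by a strict inequality. These tests have the same outcomes when $\eta$ is small and $x$ is near $\bar x_k$.

By induction on $k$, using (4.1), the algorithm takes exactly the stepsizes $t_0,\dots,t_{N-1}$ once $\eta$ and $\|x_0-\bar x_0\|$ are small enough. Moreover $x_k\to\bar x_k$ for $k\le N$ as these two quantities tend to zero. The assertions follow from the form of $f$ near $\bar x_k$. ■

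## 5.- The lower bound.

We apply Lemma 4.1 to two chains of models, one for each tolerance.

**Theorem 5.1.** There are $c,\varepsilon_0>0$, depending only on $\beta$, with the following property. Let $n\ge5$, $a\ge n^{-1/2}$ and $0<\varepsilon,\gamma\le\varepsilon_0$, and let the trial stepsizes satisfy (4.1). Then there are a function $f$ and a nonempty open set of points $x_0$ for which $(f,x_0)$ is admissible and no $x_k$ with $k\le c\,\mathcal N$ is an $(\varepsilon,\gamma)$-point. Here $\mathcal N$ is given by (3.12).

**Proof:** In both examples we take $y_0=0$, $q_0(0)=0$ and $N=\lfloor r^{-3}\rfloor$. The decrease $q_k(y_k)-q_k(Y_k(t))$ will be increasing in $t$. Since $t_k\le\tau$, conditions (c) and (d) then give

$$|q_k(y_k)|\le k\kappa r^3\le\kappa,$$

which is (b) for $l=0$. All smallness conditions below are uniform in $n$ and $a$, because $m\ge3$ and $V\ge3/4$.

A) *A constant gradient.* Take

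$$q_k(y)=-2\varepsilon y^{(1)},\qquad r=\frac{2\varepsilon}{\sqrt{\kappa V}}.$$

Then $Y_k(t)=y_k+(2\varepsilon t,0)$, and the decrease is $4\varepsilon^2t=\kappa r^2Vt$. For $t\ge\tau$ this is at most $\kappa(Vt)^3$. For small $\varepsilon$ we have $r\le1$, and the remaining conditions of Lemma 4.1 are immediate. Hence $\|g_k\|>\varepsilon$ for all $k\le r^{-3}$, and

$$r^{-3}\ge c\,V^{3/2}\varepsilon^{-3}\ge c\,a^{3/2}n^{3/4}\varepsilon^{-3}. \tag{5.1}$$

B) *A turning direction of negative curvature.* Put $\kappa'=\kappa/13$ and

$$\Lambda=2\gamma,\qquad \Gamma=\frac{4\Lambda^2}{\kappa'\sqrt m},\qquad r=\max\Big\{\frac{\Lambda}{\kappa'm},\ \frac{\Gamma}{\sqrt{\kappa'V}}\Big\},\qquad \xi=\Lambda a\tau=\frac{\Lambda r}{\sqrt m}.$$

For small $\gamma$ we have $r\le1$, $\Lambda\le\min\{\kappa,V\}$, $\Gamma\le V/2$ and $\Gamma+\xi\le\kappa$. In particular $\xi\le a$. Let

$$\ell(t)=(a+\xi)\psi_t(-\Lambda).$$

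For $t\le1/V$ we have $\Lambda t\le1$, and so $\ell(t)\le4at$.

Start with an orthonormal basis $v_0,w_0$ of $R^2$. Obtain $v_{k+1},w_{k+1}$ by rotating $v_k,w_k$, in the direction from $v_k$ to $w_k$, through the angle

$$\omega_k=\Lambda\ell(t_k)/\Gamma.$$

Define

$$q_k(y)=f_k-\langle\Gamma v_k+\xi w_k,\ y-y_k\rangle-\frac\Lambda2\langle w_k,y-y_k\rangle^2,$$

where $f_0=0$, $y_{k+1}=Y_k(t_k)$ and $f_{k+1}=q_k(y_{k+1})$. Condition (a) holds, and so does (b) for $l=1,2$. The trajectory is

$$Y_k(t)=y_k+\Gamma t\,v_k+\ell(t)\,w_k.$$

We check (d). For $t\le1/V$, we have $\|Y_k(t)-y_k\|\le(\Gamma+4V/\sqrt m)t\le3Vt$. For $\tau\le t\le1/V$, the decrease is

$$\Gamma^2t+\xi\ell(t)+\frac\Lambda2\ell(t)^2\le\Gamma^2t+12\Lambda a^2t^2\le\kappa'r^2Vt+12\kappa'r(Vt)^2\le\kappa(Vt)^3.$$

We check (c). Since $\ell(t_k)\le4a\tau=4r/\sqrt m$, the choice of $\Gamma$ gives $\Lambda\omega_k\le\kappa'r$. Therefore

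$$\|\nabla^2q_{k+1}-\nabla^2q_k\|=\Lambda|\sin\omega_k|\le\kappa r.$$

The two gradients at $y_{k+1}$ are

$$\nabla q_k(y_{k+1})=-\Gamma(v_k+\omega_kw_k)-\xi w_k,\qquad \nabla q_{k+1}(y_{k+1})=-\Gamma v_{k+1}-\xi w_{k+1}.$$

We have $\|v_{k+1}-v_k-\omega_kw_k\|\le\omega_k^2/2$ and $\|w_{k+1}-w_k\|\le\omega_k$. So the gradients differ by at most

$$\tfrac12\Gamma\omega_k^2+\xi\omega_k=\Lambda\omega_k\big(\tfrac12\ell(t_k)+a\tau\big)\le3\kappa'r^2/\sqrt m\le\kappa r^2.$$

Lemma 4.1 now gives $\lambda_{\min}(H_k)\le-2\gamma$ for all $k\le r^{-3}$, and

$$r^{-3}\ge c\min\{m^3\gamma^{-3},\ V^{3/2}m^{3/2}\gamma^{-6}\}\ge c\min\{n^3\gamma^{-3},\ a^{3/2}n^{9/4}\gamma^{-6}\}. \tag{5.2}$$

We use whichever example gives the larger of the bounds (5.1) and (5.2). ■

Taking $a=1$ in Theorems 3.1 and 5.1 gives the result announced in the introduction.

**Corollary 5.1.** Let $n\ge5$ and $0<\varepsilon,\gamma\le\min\{1,\varepsilon_0\}$, and let the trial stepsizes satisfy (4.1). For the algorithm of [1, Section 4], the largest number of iterations needed to reach an $(\varepsilon,\gamma)$-point, over all admissible pairs, is

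$$\Theta\big(n^{3/4}\varepsilon^{-3}+\min\{n^3\gamma^{-3},\ n^{9/4}\gamma^{-6}\}\big),$$

with constants that depend only on $\delta$ and $\beta$.

With the weight $a=n^{-1/2}$ the push has length at most 1, but Theorem 5.1 still gives the lower bound $c(\varepsilon^{-3}+\min\{n^3\gamma^{-3},n^{3/2}\gamma^{-6}\})$.

The dimension enters because all negative eigenvalues receive the same push, however small they are. Indeed, take $a=1$ and set every $\sigma_i$ to zero except one that belongs to the least eigenvalue. With $P=\sum b_ip_i$, the proofs of Lemmas 2.1 and 3.1 then apply with $A=1$, and $Q\ge-\lambda_{\min}(H)$. This variant needs only $O(\varepsilon^{-3}+\gamma^{-3})$ iterations in every dimension.

Our lower bound does not cover weights below $n^{-1/2}$, trial stepsizes that are random or use further information about $f$, or exact minimization along the trajectory.
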